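\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\DeclareMathOperator{\err}{err}
\newcommand{\cee}{\mathcal{C}}
\newcommand{\st}{\colon\,}
\newcommand{\abs}[1]{\left\lvert{#1}\right\rvert}
\newcommand{\caze}[2]{\textbf{Case {#1}:} \textit{#2}}
\newtheorem{theorem}{Theorem}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Correlation Clustering with Locally Bounded Errors:\\ A One-Round Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We consider correlation clustering on a complete graph with edge
  labels $+$ and $-$. Puleo and Milenkovic proved that a pivoting
  algorithm rounds every fractional clustering to a partition in which
  each vertex has at most a constant times its fractional error. We
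  give a half-page proof of this theorem, for the same algorithm and
  all values of its parameters. For a given vertex, the proof examines
  just one round of the algorithm: the first to touch a small ball
  around that vertex. The constant drops from about $48$ to $9$. The
  argument also proves their theorem on complete bipartite graphs, and
  it shortens the analysis of the later algorithm of Kalhan,
  Makarychev, and Zhou, whose constant is $5$.
\end{abstract}

\section{Introduction}
In correlation clustering, a model due to Bansal, Blum, and
Chawla~\cite{BBC}, each edge of a graph carries a label $+$ or $-$,
recording whether its ends ought to be grouped together or kept apart.
A partition of the vertices makes an \emph{error} on each $+$ edge that
it cuts and on each $-$ edge that it leaves uncut. The classical problem
asks for a partition with the fewest errors. For complete graphs,
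Charikar, Guruswami, and Wirth~\cite{CGW} obtained a $4$-approximation
by rounding a linear program whose solutions are metrics on the vertex
set.

Puleo and Milenkovic~\cite{PM} showed that such a metric can be rounded
with control at every vertex simultaneously. They added a greedy pivot
rule to the algorithm of~\cite{CGW}, and their main theorem says that
the error at each vertex then grows by at most a constant factor, about
$48$ for their choice of parameters. This yields approximation
algorithms for many objectives, such as the number of errors at the
worst vertex.

Two later papers simplified the algorithm and improved the constant.
Charikar, Gupta, and Schwartz~\cite{CGS} removed the rule that creates
singleton clusters and obtained the constant $7$ by a charging scheme.
Kalhan, Makarychev, and Zhou~\cite{KMZ} obtained $5$ with a weighted
pivot rule. As far as we know, this is still the best per-vertex
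guarantee; it is used by Davies, Moseley, and Newman~\cite{DMN} and by
Cao, Li, and Ye~\cite{CLY} to approximate many norms at once. Smaller
ratios are known for the worst-vertex objective alone (see, for example,
Heidrich, Irmai, and Andres~\cite{HIA}), but they do not come from a
per-vertex rounding theorem.

The earlier proofs keep accounts throughout the run of the algorithm.
The proof in~\cite{PM} treats vertices inside and outside each new
cluster separately, pays in advance for future ``bad pivots,'' uses a
lemma on cross-edges from~\cite{CGW}, and finally totals the charges
made to each edge. The proof in~\cite{KMZ}, the simplest that we know,
shows that every vertex makes a nonnegative profit in every round. It
does so through a series of lemmas for pivots at small, large, and
intermediate distance from the vertex.

We show that one round is enough. Fix a vertex $v$ and a small ball $B$
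around it. The only errors at $v$ that can have small fractional cost
are $+$ edges into $B$, and there are none unless $B$ is split. If $B$
is split, then the first cluster to meet $B$ already reveals enough
fractional cost at $v$ to cover \emph{all} edges from $v$ into $B$, so
it does not matter what happens to them later. The proof of the main
theorem therefore has no invariant to maintain and no overlapping
charges. It has no cases for the distance from $v$ to the pivot, and it
never asks whether $v$ belongs to the cluster. Its two cases are the two
branches of the algorithm.

Several ingredients are borrowed. That negative errors and long positive
errors pay for themselves is standard. The use of the pivot rule to
trade short edges at $v$ for edges from $v$ to the vicinity of the pivot
is from~\cite{PM}, and it also underlies~\cite{CGS,KMZ}. Looking at the
first cluster to meet a given set is a familiar step in the analysis of
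random metric partitions by Calinescu, Karloff, and Rabani~\cite{CKR}
and Fakcharoenphol, Rao, and Talwar~\cite{FRT}. Our contribution is to
show that this step can replace the round-by-round accounting.

Section~\ref{sec:formal} fixes the notation. Section~\ref{sec:complete}
proves the main theorem of~\cite{PM}, and Section~\ref{sec:bip} proves
its bipartite counterpart. In Appendix~\ref{apx:five}, we apply the same
idea to the algorithm of~\cite{KMZ} and recover the constant $5$. No
proof below relies on a result from another paper.

\section{Framework and Definitions}\label{sec:formal}
Throughout, $G$ is a labeled graph with vertex set $V$. We write
$N^+(v)$ and $N^-(v)$ for the positive and negative neighborhoods of
$v$. The terminology follows~\cite{PM}.

\begin{definition}
  A \emph{clustering} of $G$ is a partition of $V$. A \emph{fractional
  clustering} assigns a distance $x_{uv}=x_{vu}\in[0,1]$ to all
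  $u,v\in V$, so that $x_{vv}=0$ and $x_{vw}\le x_{uv}+x_{uw}$ for all
  $u,v,w$.
\end{definition}

\begin{definition}
  For a clustering $\cee$, let $\err(\cee)_v$ be the number of errors
  incident to $v$. For a fractional clustering $x$, let
  \[ \err(x)_v=\sum_{w\in N^+(v)}x_{vw}+\sum_{w\in N^-(v)}(1-x_{vw}). \]
\end{definition}

Given $x$, we seek a clustering $\cee$ with
$\err(\cee)_v\le c\err(x)_v$ for every $v$. Such a clustering satisfies
$f(\err(\cee))\le f(c\err(x))\le cf(\err(x))$ for every objective $f$
that is nondecreasing in each coordinate and obeys $f(cy)\le cf(y)$.
These objectives include all $\ell^p$-norms, and this is how the
approximation guarantees of~\cite{PM} follow from the per-vertex bound.

\section{The Rounding Algorithm for Complete Graphs}\label{sec:complete}
Algorithm~\ref{alg:round} is the algorithm of Puleo and Milenkovic. We
call one pass through its loop a \emph{round}. Ties may be broken
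arbitrarily.

\begin{algorithm}[ht]
  \caption{The rounding algorithm of~\cite{PM}, with parameters
    $0<\gamma<\alpha<1/2$.}
  \label{alg:round}
  \begin{algorithmic}
    \STATE $S\gets V$.
    \WHILE{$S\neq\emptyset$}
    \STATE For $u\in S$, put $T^*_u=\{w\in S-\{u\}\st x_{uw}\le\gamma\}$.
    \STATE Take as pivot a vertex $u\in S$ with $\abs{T^*_u}$ largest,
      and put $T=\{w\in S-\{u\}\st x_{uw}\le\alpha\}$.
    \IF{$\sum_{w\in T}x_{uw}\ge\alpha\abs{T}/2$}
    \STATE $C\gets\{u\}$. \COMMENT{Type 1}
    \ELSE
    \STATE $C\gets\{u\}\cup T$. \COMMENT{Type 2}
    \ENDIF
    \STATE Make $C$ a cluster and delete its vertices from $S$.
    \ENDWHILE
  \end{algorithmic}
\end{algorithm}

\begin{definition}
  The \emph{LP-cost} $\ell_{vw}$ of an edge $vw$ is $x_{vw}$ if the edge
  is positive and $1-x_{vw}$ if it is negative. We also set
  $\ell_{vv}=x_{vv}=0$. Thus $\err(x)_v=\sum_w\ell_{vw}$.
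\end{definition}

An edge of intermediate length is expensive under either label. Indeed,
for $t\le1/2$ we have $x_{vw}\ge t-\abs{x_{vw}-t}$ and
$1-x_{vw}\ge(1-t)-\abs{x_{vw}-t}\ge t-\abs{x_{vw}-t}$, which gives the
following.

\begin{observation}\label{obs}
  If $t\le 1/2$, then $\ell_{vw}\ge t-\abs{x_{vw}-t}$.
\end{observation}

\begin{theorem}\label{thm:complete}
  Fix $0<\gamma<\alpha<1/2$, and put
  \[ c=\max\left\{\frac1\gamma,\ \frac{3}{\alpha-\gamma},\
     \frac{1}{1-2\alpha}\right\}. \]
  For every labeled complete graph and every fractional clustering $x$
  of it, the output $\cee$ of Algorithm~\ref{alg:round} satisfies
  $\err(\cee)_v\le c\err(x)_v$ at every vertex $v$.
\end{theorem}

\begin{proof}
  Let $\rho=1/c$. Then $\rho\le\gamma$ and $3\rho\le\alpha-\gamma$, so
  $4\rho\le\alpha$. Fix $v$, and let
  \[ B=\{w\in V\st x_{vw}\le\rho\}. \]
  A negative error $vw$ has both ends within distance $\alpha$ of one
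  pivot, so $\ell_{vw}\ge1-2\alpha\ge\rho$. A positive error $vw$ with
  $w\notin B$ also has $\ell_{vw}\ge\rho$. If $B$ lies in one cluster,
  then there are no other errors at $v$, and we are done.

  Suppose that $B$ does not lie in one cluster. It suffices to find a
  set $W\supseteq B$ with
  \begin{equation}\label{eq:goal}
    \sum_{w\in W}\ell_{vw}\ \ge\ \rho\,(\abs{W}-1),
  \end{equation}
  since only $\abs{W}-1$ edges join $v$ to $W$, and every other error at
  $v$ has LP-cost at least $\rho$. Consider the first round whose
  cluster $C$ meets $B$, and let $S$, $u$, $T$ and the sets $T^*$ refer
  to this round, before $C$ is deleted. Then $B\subseteq S$ and
  $B\not\subseteq C$.

  \smallskip
  \caze{1}{$C$ has Type 1.} Here $u\in B$, so all of $B$ is within
  distance $2\rho\le\alpha$ of $u$. Thus $W=\{u\}\cup T$ contains $B$.
  For $w\in T$ we have $\abs{x_{vw}-x_{uw}}\le x_{uv}\le\rho$, so
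  Observation~\ref{obs} with $t=x_{uw}$ gives
  \[ \sum_{w\in W}\ell_{vw}\ \ge\ \sum_{w\in T}(x_{uw}-\rho)
     \ \ge\ (\alpha/2-\rho)\abs{T}\ \ge\ \rho\,(\abs{W}-1). \]

  \caze{2}{$C$ has Type 2.} Some vertex of $B$ is within distance
  $\alpha$ of $u$ and another is not, so $\abs{x_{uv}-\alpha}\le\rho$.
  Each $w\in T^*_u$ therefore has $\abs{x_{vw}-\alpha}\le\rho+\gamma$,
  and Observation~\ref{obs} with $t=\alpha$ gives
  $\ell_{vw}\ge\alpha-\gamma-\rho\ge2\rho$. Since
  $B-\{v\}\subseteq T^*_v$, the choice of pivot gives
  $\abs{B}-1\le\abs{T^*_u}$. Hence $W=B\cup T^*_u$ satisfies
  \[ \sum_{w\in W}\ell_{vw}\ \ge\ 2\rho\abs{T^*_u}\ \ge\
     \rho\,(\abs{W}-1). \qedhere \]
\end{proof}

The choice $\alpha=4/9$, $\gamma=1/9$ gives $c=9$. At the values
$\alpha=0.465744$, $\gamma=0.0887449$, for which~\cite{PM} proves a
bound of about $48$, we get $c<14.6$. Case~2 does not use the test on
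$\sum_{w\in T}x_{uw}$. So if the algorithm always outputs
$\{u\}\cup T$, as in~\cite{CGS}, the same bound follows with Case~1
deleted.

\section{The Rounding Algorithm for One-Sided Biclustering}\label{sec:bip}
Now let $G$ be a labeled complete bipartite graph with parts $V_1$ and
$V_2$, where only the errors at $V_1$ are to be bounded. Distances are
still defined on all pairs of vertices. The bipartite algorithm
of~\cite{PM} is Algorithm~\ref{alg:round} with three changes:
\begin{itemize}
\item Pivots are taken from $S\cap V_1$. Once this set is empty, the
  remaining vertices become singletons.
\item The pivot rule uses $T^*_u=\{w\in S\cap V_2\st x_{uw}\le\gamma\}$.
\item The test for Type 1 is
  $\sum_{w\in T\cap V_2}x_{uw}\ge\alpha\abs{T\cap V_2}/2$.
\end{itemize}

\begin{theorem}\label{thm:bip}
  With $\alpha$, $\gamma$ and $c$ as in Theorem~\ref{thm:complete}, the
  bipartite algorithm rounds every fractional clustering $x$ to a
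  clustering $\cee$ with $\err(\cee)_v\le c\err(x)_v$ at every
  $v\in V_1$.
\end{theorem}

\begin{proof}
  Fix $v\in V_1$, let $\rho=1/c$, and let
  $B=\{v\}\cup\{w\in V_2\st x_{vw}\le\rho\}$. As in the proof of
  Theorem~\ref{thm:complete}, we may assume that $B$ does not lie in one
  cluster, and we need a set $W$ satisfying~\eqref{eq:goal} with
  $B\subseteq W\subseteq\{v\}\cup V_2$. Since $v$ is clustered during
  the loop, the first cluster $C$ to meet $B$ is formed during the loop.

  \smallskip
  \caze{1}{$C$ has Type 1.} The pivot lies in $B\cap V_1$, so it is $v$.
  Take $W=\{v\}\cup(T\cap V_2)\supseteq B$. Each $w\in T\cap V_2$ has
  $x_{vw}\le\alpha$ and hence $\ell_{vw}\ge x_{vw}$. The test for Type 1
  now gives~\eqref{eq:goal}, because $\alpha/2\ge\rho$.

  \smallskip
  \caze{2}{$C$ has Type 2.} The vertex $v$ is eligible to be the pivot,
  $B-\{v\}\subseteq T^*_v$, and $T^*_u\subseteq V_2$. So Case~2 of the
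  previous proof applies unchanged.
\end{proof}

Taking $\alpha=4/9$ and $\gamma=1/9$ again gives $9$, compared with $10$
in~\cite{PM}.

\appendix
\section{Weighted Pivots and the Constant 5}\label{apx:five}
This appendix is not needed for the theorems above. It shows that one
round also suffices for the best constant known to us. Put $\rho=1/5$
and $\varphi(t)=\max\{\rho-t,0\}$. While the set $S$ of unclustered
vertices is nonempty, the algorithm of Kalhan, Makarychev, and
Zhou~\cite{KMZ} picks a pivot $u\in S$ maximizing
\[ L(u)=\sum_{w\in S}\varphi(x_{uw}) \]
and removes the cluster $C=\{w\in S\st x_{uw}\le2\rho\}$. The notion of
profit used below and its comparison with $L(u)-L(v)$ are theirs. By
passing to the first round that meets $B$, we avoid both the sum over
rounds and the separate arguments for near and far pivots.

\begin{theorem}[Kalhan, Makarychev, Zhou~\cite{KMZ}]
  On a labeled complete graph, this algorithm rounds every fractional
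  clustering $x$ to a clustering $\cee$ with
  $\err(\cee)_v\le5\err(x)_v$ at every vertex $v$.
\end{theorem}

\begin{proof}
  Fix $v$ and let $B=\{w\in V\st x_{vw}\le\rho\}$. Define the
  \emph{profit} $p_w$ to be $\ell_{vw}-\rho$ if $vw$ is an error, and
  $\ell_{vw}$ otherwise. We must show that $\sum_w p_w\ge0$. Negative
  errors have LP-cost at least $1-4\rho=\rho$. So $p_w<0$ only if $vw$
  is a positive error with $w\in B$, and
  \begin{equation}\label{eq:loss}
    p_w\ge-\varphi(x_{vw})\qquad\text{for all } w\in V.
  \end{equation}
  If $B$ lies in one cluster, then no profit is negative. Otherwise,
  consider the first round whose cluster $C$ meets $B$. Then
  $B\subseteq S$ and $B\not\subseteq C$, so
  $\abs{x_{uv}-2\rho}\le\rho$.

  Let $\delta=\rho$ if $v\in C$ and $\delta=0$ otherwise, so that
  $2\rho\le x_{uv}+\delta\le3\rho$. For $w\in C$, the profit $p_w$ is
  $1-x_{vw}-\delta$ if $vw$ is a negative edge, and
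  $x_{vw}+\delta-\rho$ otherwise. Replacing $x_{vw}$ by $x_{uv}$ changes
  either expression by at most $x_{uw}$ and makes it at least $\rho$.
  Hence
  \begin{equation}\label{eq:gain}
    p_w\ge\rho-x_{uw}\qquad\text{for all } w\in C.
  \end{equation}
  Every $w\in S$ now satisfies $p_w\ge\varphi(x_{uw})-\varphi(x_{vw})$,
  by~\eqref{eq:gain} if $x_{uw}<\rho$ and by~\eqref{eq:loss} otherwise.
  Vertices outside $S$ are outside $B$ and have nonnegative profit.
  Therefore $\sum_w p_w\ge L(u)-L(v)\ge0$.
\end{proof}

\end{document}
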